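\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\gvc}{\gamma^{\mathrm{vc}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{The strength of generalized subtour elimination constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent work identifies the vehicle routing and network design problems that can be formulated with generalized subtour elimination constraints (GSECs). We determine how strong these formulations are. With $n$ customers, metric costs and the best possible right-hand sides, the worst-case integrality gap is $\Theta(\sqrt{n\log n})$ over all representable families of routes or trees. It is $\Theta(n^{1/3})$ when feasibility depends only on which customers are served together. For the latter class, we also determine the effect of adding every valid inequality supported on vertex sets that cover each customer at most $t$ times: for fixed $t$, the gap becomes $n^{1/(2t+1)}$, up to a logarithmic factor. The case $t=2$ includes comb and framed capacity inequalities. The lower bounds for this class hold already for robust capacitated vehicle routing and robust capacitated minimum spanning trees, and they separate all these relaxations from the set partitioning bound by a polynomial factor.
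\end{abstract}

\noindent\textit{Keywords:} integrality gap, generalized subtour elimination constraints, vehicle routing, network design, robust optimization

\section{Introduction}

A single edge-based formulation underlies exact algorithms for robust vehicle routing~\cite{gounaris}, chance-constrained vehicle routing~\cite{dinh} and bike sharing rebalancing~\cite{dellamico}. Its \emph{generalized subtour elimination constraints} (GSECs) require each set of customers to be visited by at least a prescribed number of route segments. These numbers are all that the formulation knows about the problem.

The scope of this approach is now understood. Ghosal, Ho and Wiesemann~\cite{ghosal} showed that it applies to all downward closed and permutation invariant families of routes. Ota~\cite{ota} characterized the families of forests that GSECs represent, which form a strictly larger class, and identified the strongest right-hand sides for each family. That paper also formulates the robust capacitated minimum spanning tree problem (RCMST) and asks how the formulation performs computationally under different uncertainty sets. A branch-and-cut algorithm needs a good linear programming bound as well as a correct formulation, so we ask how far the strongest GSEC bound can be from the optimum.

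For the deterministic capacitated vehicle routing problem (CVRP) with metric costs, tour partitioning~\cite{haimovich} shows that the integrality gap is constant; see~\cite[Section~7]{blauth}. Goemans~\cite{goemans} compared classes of inequalities for the traveling salesman problem by their worst-case effect on the bound, and Letchford and Salazar-Gonz\'alez~\cite{letchford} compared CVRP formulations by projection. We know of no earlier nontrivial gap bounds for the classes in~\cite{ghosal,ota}. We prove the following results. Each holds for both routes and trees, with $n$ customers, metric costs and a free number of components.
\begin{itemize}
\item Over all representable families of routes or trees, the worst-case integrality gap of the strongest GSEC relaxation is $\Theta(\sqrt{n\log n})$ (Section~\ref{sec:general}).
\item Over the permutation invariant families, called \emph{vertex-consistent} in~\cite{ota}, it is $\Theta(n^{1/3})$ (Sections~\ref{sec:upper} and~\ref{sec:lower}). The worst case occurs for the robust CVRP and the RCMST with a compactly described polyhedral uncertainty set.
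\item We place the GSEC relaxation at the first level of a hierarchy that ends at the convex hull of the feasible forests. Level $t$ contains every valid inequality $\sum_S\lambda_Sx(E(S))\le\beta$ with $\lambda\ge0$ in which no customer lies in more than $t$ of the sets used. For vertex-consistent families and every fixed $t$, its worst-case gap is $\Omega(n^{1/(2t+1)})$ and $O(n^{1/(2t+1)}\log n)$ (Sections~\ref{sec:upper} and~\ref{sec:lower}).
\end{itemize}
Thus neither better right-hand sides nor any fixed level of these cutting planes can remove the polynomial gap. In contrast, the set partitioning relaxation has a logarithmic gap on all vertex-consistent routing instances.

\medskip\noindent
\textbf{Notation:} We write $[m]=\{1,\dots,m\}$. For a vertex set $S$, the edges with two ends in $S$ form $E(S)$, and those with exactly one end in $S$ form $\delta(S)$. A vector evaluated on a set of indices is the sum of those entries, and $x(S)$ abbreviates $x(E(S))$ for an edge vector $x$. We set
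\[\kappa_x(S):=|S|-x(S).\]
When $x$ is the incidence vector of a spanning forest $F$, we write $\kappa_F(S)$. This is the number of components of the subgraph of $F$ induced by $S$. Metrics may assign distance zero to distinct points.

\section{Edge-based relaxations and their integrality gaps}
\label{sec:setup}

Let $G_0=(V_0,E_0)$ be the complete graph on a depot $0$ and a set $V$ of $n$ customers, and let $G=(V,E)=G_0-\{0\}$. Cuts $\delta(S)$ are taken in $G_0$. The costs $c\in\R^{E_0}_+$ form a metric that is not identically zero.

\begin{definition}\label{def:instance}
An \emph{instance} consists of $c$ and a family of \emph{forbidden} subsets of $V$, each of size at least two. A tree in $G$ is \emph{feasible} if none of its subtrees, including itself, has a forbidden vertex set. The instance is \emph{vertex-consistent} if supersets of forbidden sets are forbidden. In that case, the remaining sets are called \emph{admissible}, and a tree is feasible exactly when its vertex set is admissible.
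\end{definition}

We consider two models. In the \emph{tree model}, $\mc F$ is the family of spanning forests of $G$ with feasible components, and a solution joins each component of some $F\in\mc F$ to the depot by one edge. In the \emph{routing model}, the components must also be paths, and both ends of each path are joined to the depot. The least cost of a solution is $\OPT$.

By~\cite[Sections~4 and~5]{ota}, Definition~\ref{def:instance} describes exactly the componentwise feasibility conditions that GSECs can represent. Vertex-consistent routing instances correspond to the route families of~\cite{ghosal}. In the robust CVRP and the RCMST, a set $S$ is admissible if $d(S)\le Q$ for all demand vectors $d$ in an uncertainty set $\mc U\subseteq\R^V_+$.

The strongest valid GSEC for a nonempty set $S\subseteq V$ is $\kappa_x(S)\ge u(S)$, where
\[u(S):=\min_{F\in\mc F}\kappa_F(S)\]
is the least number of feasible trees, or paths in the routing model, that partition $S$; see~\cite[Section~3.2]{ota}. We obtain stronger inequalities by minimizing over several sets together.

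\begin{definition}
A family $\mc S$ of nonempty subsets of $V$ has \emph{depth} at most $t$ if each customer lies in at most $t$ of its members. Let $\mc P_t$ be the set of all $x\in\R^E_+$ such that
\begin{equation}\label{eq:depth}
\sum_{S\in\mc S}\lambda_S\,\kappa_x(S)\ \ge\ \min_{F\in\mc F}\sum_{S\in\mc S}\lambda_S\,\kappa_F(S)
\end{equation}
for every family $\mc S$ of depth at most $t$ and every $\lambda\in\R^{\mc S}_+$.
\end{definition}

Forests on disjoint sets can be chosen independently, so $\mc P_1$ is the strongest GSEC relaxation. Under the degree equations, comb inequalities on customer sets with disjoint teeth and framed capacity inequalities (see~\cite{lysgaard}) have depth two. Taking $\mc S$ to be all pairs shows that $\mc P_{n-1}$ is the convex hull of the incidence vectors of $\mc F$, because $\mc F$ is closed under edge deletion.

The \emph{depth-$t$ relaxation} minimizes $c^\T x$ over $x\in\R_+^{E_0}$ subject to $x|_E\in\mc P_t$ and
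\begin{align}
&x(\delta(v))=2\quad\forall v\in V &&\text{(routing model)},\label{eq:route}\\
&x(V_0)=n,\qquad x(S\cup\{0\})\le|S|\quad\forall S\subseteq V &&\text{(tree model)}.\label{eq:tree}
\end{align}
Its value is $\LP_t$. For $t=1$, these are the relaxations of the formulations in~\cite[Sections~4 and~5.2]{ota}, with the best right-hand sides. For either model and $n\ge2$, let $\gamma_t(n)$ be the supremum of $\OPT/\LP_t$ over instances with at most $n$ customers. Let $\gvc_t(n)$ be the same supremum over vertex-consistent instances.

The next example shows why depth matters.

\begin{example}\label{ex:grid}
Divide $q^3$ customers into $q^2$ clusters of size $q$. Call a set admissible if it lies inside one cluster or has at most one customer in each cluster. Then $u(V)=q$, and $u(C)=1$ for each cluster $C$. Adding up GSECs gives
\[q\,\kappa_x(V)+\sum_C\kappa_x(C)\ge2q^2.\]
In any $F\in\mc F$, one of the two kinds of components covers half of the customers. Hence $\kappa_F(V)\ge q^2/2$ or $\sum_C\kappa_F(C)\ge q^3/2$, and in $\mc P_2$ the right-hand side improves to $q^3/2$.\qed
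\end{example}

We record some facts for later use. For $\rho\ge0$, let $W_\rho:=\{v\in V:c_{0v}>\rho\}$.

\begin{fact}\label{fact:basic}
Let $x$ be feasible for the depth-$t$ relaxation in either model, and let $L=c^\T x$.
\begin{enumerate}[(a)]
\item For every nonempty $S\subseteq V$, we have $1\le u(S)\le\kappa_x(S)\le x(\delta(S))$.
\item We have $\int_0^\infty\kappa_x(W_\rho)\,d\rho\le L$, and the diameter of $c$ is at most $2L$.
\item The graph $G_0$ has a spanning tree of cost at most $L$.
\end{enumerate}
Moreover, neither $\LP_t$ nor $\OPT$ is larger in the tree model than in the routing model.
\end{fact}
\begin{proof}
Equations~\eqref{eq:route} give $x(\delta(S))=2\kappa_x(S)$. Constraints~\eqref{eq:tree} give $x(S)+x(\delta(S))=n-x(V_0\setminus S)\ge|S|$. This proves (a). An edge $vw$ belongs to $\delta(W_\rho)$ for a set of values $\rho$ of measure at most $c_{vw}$. Together with (a), this gives the integral bound and $\max_vc_{0v}\le L$, proving (b).

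In the tree model, $x$ lies in the spanning tree polytope, so (c) holds. In the routing model, halving the values on the depot edges gives a vector satisfying~\eqref{eq:tree}. This vector is feasible in the tree model, since enlarging $\mc F$ can only weaken~\eqref{eq:depth}. This proves (c) and the comparison of $\LP_t$. Dropping one depot edge from each route proves the comparison of $\OPT$.
\end{proof}

Our fractional solutions are described through the following immediate observation.

\begin{fact}\label{fact:successor}
Suppose each customer $v$ has a random \emph{successor} $\pi(v)\in V_0\setminus\{v\}$, with $\Pr[\pi(v)=w]=\Pr[\pi(w)=v]$ for all $v,w\in V$. Set $x_{vw}:=2\Pr[\pi(v)=w]$ for $v\in V$ and $w\in V_0\setminus\{v\}$. Then $x$ satisfies~\eqref{eq:route}, and for all $S\subseteq V$,
\[\kappa_x(S)=\tfrac12x(\delta(S))=\sum_{v\in S}\Pr[\pi(v)\notin S].\]
\end{fact}

Finally, we use the random partitions of Bartal~\cite{bartal} and the random tree embeddings of Fakcharoenphol, Rao and Talwar~\cite{frt}. Averaging against $x$, and rooting the tree at the depot, gives the following forms of their theorems.

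\begin{fact}[\cite{bartal,frt}]\label{fact:metric}
There is $\alpha=O(\log(n+1))$, with $\alpha\ge1$, such that the following hold for every metric $c$ on $V_0$ and every $x\in\R^{E_0}_+$.
\begin{enumerate}[(a)]
\item For each $\Delta>0$, there is a partition of $V_0$ into sets of diameter at most $\Delta$ such that the edges between different parts have total $x$-value at most $\alpha\,c^\T x/\Delta$.
\item There are a laminar family $\mc L$ of nonempty subsets of $V$ and lengths $\ell\in\R^{\mc L}_+$ such that $c_e\le\sum_{S\in\mc L:\,e\in\delta(S)}\ell_S$ for every $e\in E_0$, and $\sum_{S\in\mc L}\ell_S\,x(\delta(S))\le\alpha\,c^\T x$.
\end{enumerate}
\end{fact}

\section{The gap for representable families}
\label{sec:general}

\subsection{An upper bound}

One inequality of depth $t$ can control a forest at $t$ distance scales at once.

\begin{lemma}\label{lem:scales}
Let $x$ be feasible for the depth-$t$ relaxation, and suppose that $c$ has diameter at most $\Delta$. Then, for every $q>0$,
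\[\OPT\le4t\alpha q\,c^\T x+2n\Delta/q^t.\]
\end{lemma}
\begin{proof}
Set $\Delta_i=\Delta/q^i$. For $i\in[t]$, apply Fact~\ref{fact:metric}(a) with diameter $\Delta_i$, and let $\Pi_i$ consist of the parts that do not contain the depot. Fact~\ref{fact:basic}(a) gives $\sum_{C\in\Pi_i}\kappa_x(C)\le2\alpha\,c^\T x/\Delta_i$. Give each member of $\Pi_i$ weight $\Delta_{i-1}$, adding the weights of repeated sets. The resulting family has depth at most $t$. By~\eqref{eq:depth}, some $F\in\mc F$ satisfies
\[\sum_{i=1}^t\Delta_{i-1}\sum_{C\in\Pi_i}\kappa_F(C)\le2t\alpha q\,c^\T x.\]

Root each component of $F$, choosing an end of the path in the routing model. Let $p(v)$ be the parent of $v$, with $p(v)=0$ for roots. For each $C\subseteq V$, exactly $\kappa_F(C)$ vertices of $C$ have their parent outside $C$. Let $m_v=\min\{c_{vp(v)},c_{0v}\}$.

Consider the least $i$ such that $v$ lies in a member of $\Pi_i$ that misses $p(v)$. If $i>1$, then in the preceding partition $v$ shares a part with $p(v)$ or with the depot. Thus $m_v\le\Delta_{i-1}$, which also holds if $i=1$. If there is no such $i$, then $m_v\le\Delta_t$ for the same reason. Therefore
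\[\sum_{v\in V}m_v\le2t\alpha q\,c^\T x+n\Delta_t.\]
Replace each parent edge $vp(v)$ by $0v$ when the latter is cheaper. This only splits components, so they remain feasible, and the total cost is $\sum_vm_v$. In the routing model, closing the paths at most doubles this cost.
\end{proof}

\subsection{A matching instance for GSECs}

The logarithm that Lemma~\ref{lem:scales} inherits from $\alpha$ is necessary for $t=1$. As in the flow-cut gap of Leighton and Rao~\cite{leighton}, it is forced by an expander.

\begin{lemma}\label{lem:expander}
In both models, $\gamma_1(n)=\Omega(\sqrt{n\log n})$.
\end{lemma}
\begin{proof}
For every sufficiently large $a$, there is an $8$-regular graph $H$ on $[a]$ in which each set $A$ with $|A|\le a/2$ has at least $|A|$ outgoing edges~\cite{bollobas}. Set $\rho=\lfloor\frac12\log_9a\rfloor$ and $b=\lfloor a/\rho\rfloor$. Place a cluster of $b$ customers at each vertex of $H$, so that $n=ab$. Customers have the distances given by $H$, and $c_{0v}=a$ for all $v\in V$.

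Call two customers \emph{far} if their distance exceeds $\rho$. A ball of radius $\rho$ in $H$ has at most $9^\rho\le\sqrt a$ vertices. Thus each customer is far from all but at most $m:=b\sqrt a$ customers. Forbid every triple that is neither contained in a cluster nor pairwise far.

In a feasible tree, two adjacent edges either both lie inside a cluster or both join far customers. Hence the tree has at most two vertices, or lies in a cluster, or uses only edges between far customers. In the first two cases it has at most $b$ vertices, and its depot edge costs $a\ge\rho b$. In all cases, the cost including the depot edge is at least $\rho$ per customer. Therefore $\OPT\ge\rho n$.

Let $K=100$. With probability $K/n$, let $\pi(v)$ be the depot. With probability $K/b$, let it be uniform in the eight neighboring clusters. Otherwise, let it be uniform among the other customers in the cluster of $v$. The vector $x$ from Fact~\ref{fact:successor} has cost $2Ka+Ka=3Ka$.

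We verify $\kappa_x(S)\ge u(S)$ in the routing model, where we may assume $|S|\ge2$. Let $A$ be the set of clusters containing more than $b/4$ customers of $S$. Let $S^\bullet$ be the part of $S$ in these clusters, and let $S^\circ=S\setminus S^\bullet$. For $v\in S^\circ$ we have $\Pr[\pi(v)\in S]\le1/4+K/b\le1/3$. Also, every single edge is a feasible path. With $\mu=\sum_{v\in S^\bullet}\Pr[\pi(v)\notin S]$, we obtain
\[\kappa_x(S)\ge\mu+\tfrac23|S^\circ|\qquad\text{and}\qquad u(S)\le u(S^\bullet)+\lceil|S^\circ|/2\rceil.\]
These bounds suffice if $A=\emptyset$. Otherwise, it is enough to show $\mu\ge u(S^\bullet)+1$.

\smallskip\noindent\textbf{Case $1\le|A|\le a/2$:} Each edge of $H$ leaving $A$ contributes at least $\frac b4\cdot\frac K{8b}\cdot\frac34\ge2$ to $\mu$. Thus $\mu\ge2|A|$, whereas $u(S^\bullet)\le|A|$.

\smallskip\noindent\textbf{Case $|A|>a/2$:} Here $|S^\bullet|\ge n/8$, so the depot contributes at least $K/8\ge2$ to $\mu$. We show that $u(S^\bullet)=1$. Take a longest sequence of distinct customers of $S^\bullet$ in which terms at most two positions apart are far. It defines a feasible path. Since nothing can be appended, it has at least $|S^\bullet|-2m$ terms, which is at least $4(m+1)$ for large $a$. Suppose it misses some $w\in S^\bullet$. There are more than $m$ disjoint blocks of four consecutive terms, so one block consists of customers far from $w$. Inserting $w$ in the middle of that block contradicts maximality.

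\smallskip
By Fact~\ref{fact:basic}, $\OPT/\LP_1\ge\rho b/(3K)=\Omega(a)$ in both models. The instance has $O(a^2/\log a)$ customers, and the lemma follows.
\end{proof}

Together, the two lemmas give our first main result.

\begin{theorem}\label{thm:general}
In both models, $\gamma_1(n)=\Theta(\sqrt{n\log n})$. Moreover, for every $t\ge1$,
\[\gamma_t(n)=O\big(t\,n^{1/(t+1)}(\log n)^{t/(t+1)}\big).\]
\end{theorem}
\begin{proof}
By Fact~\ref{fact:basic}(b), we may apply Lemma~\ref{lem:scales} to an optimal $x$ with $\Delta=2\LP_t$. Choosing $q=(n/\alpha)^{1/(t+1)}$ gives $\OPT\le4(t+1)\alpha q\,\LP_t$. Lemma~\ref{lem:expander} gives the lower bound.
\end{proof}

\section{Upper bounds for vertex-consistent families}
\label{sec:upper}

In this section, the instance is vertex-consistent. We can then reorder a route or skip some of its customers without losing feasibility. In particular, $u(S)$ is the least number of admissible sets that partition $S$, and $u$ is monotone. In either model, it suffices to construct routes on admissible sets that partition $V$. We often turn a connected subgraph containing the depot into a route by doubling its edges and shortcutting.

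\subsection{Arbitrary depth}

We treat customers near the depot by distance scales. The other customers need few routes, and we treat them by scales of $\kappa_x$.

\begin{proposition}\label{prop:upper}
Every vertex-consistent instance satisfies $\OPT\le18t\alpha\,n^{1/(2t+1)}\LP_t$.
\end{proposition}
\begin{proof}
Let $x$ be optimal, and set $L=\LP_t$, $q=n^{1/(2t+1)}$ and $D=L/q^t$. By Fact~\ref{fact:basic}(b), there is $\rho\in[0,D]$ such that $W:=W_\rho$ satisfies $\kappa_x(W)\le q^t$.

To serve $V\setminus W$, apply Lemma~\ref{lem:scales} to the metric $c'=\min\{c,2D\}$. It gives a solution of $c'$-cost at most $4t\alpha qL+4nD/q^t=(4t\alpha+4)qL$. Double each component and shortcut it to the customers outside $W$. Since $c'=c$ on $V_0\setminus W$, the resulting routes have $c$-cost at most $(8t\alpha+8)qL$.

Suppose now that $W\ne\emptyset$, and take $\mc L$ and $\ell$ from Fact~\ref{fact:metric}(b). For $i\in[t-1]$, let $\mc L_i$ consist of the maximal sets among those $S\in\mc L$ with $\kappa_x(S)\le q^i$. The members of $\mc L_i$ are disjoint. Given $S\in\mc L$, take the least $i\in[t-1]$ with $\kappa_x(S)\le q^i$, and let $A(S)$ be the member of $\mc L_i$ containing $S$. If there is no such $i$, let $A(S)=W$. Since $\kappa_x(S)\ge1$, in both cases
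\[S\cap W\subseteq A(S)\qquad\text{and}\qquad\kappa_x(A(S))\le q\,\kappa_x(S).\]
The distinct sets $A(S)$ form a family of depth at most $t$. Hence some $F\in\mc F$ satisfies
\[\sum_{S\in\mc L}\ell_S\,\kappa_F(A(S))\le q\sum_{S\in\mc L}\ell_S\,\kappa_x(S)\le\alpha qL.\]

Order $V$ so that every member of $\mc L$ is an interval. For each component of $F$ that meets $W$, form a route visiting its customers in $W$ in this order. A route crosses $\delta(S)$ twice if it meets $S\in\mc L$, and otherwise not at all. At most $\kappa_F(A(S))$ routes meet $S$. Their total cost is therefore at most $2\alpha qL$. Adding the two costs proves the proposition.
\end{proof}

\subsection{Removing the logarithm for GSECs}

For $t=1$, we can avoid Fact~\ref{fact:metric}. We use the following version of the standard moat-packing bound (see, e.g.,~\cite{gw}).

\begin{lemma}\label{lem:moats}
Let $s>0$, and let $A_1,\dots,A_m\subseteq V$ be nonempty sets at distance at least $2s$ from each other and at least $s$ from the depot. Then $s\sum_iu(A_i)\le\LP_1$.
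\end{lemma}
\begin{proof}
Let $x$ be optimal, and put $\phi_i(v)=\max\{0,s-c(v,A_i)\}$, where $c(v,A_i)$ is the distance from $v$ to $A_i$. For $0\le\tau<s$, the set $\{v:\phi_i(v)>\tau\}$ contains $A_i$ and misses the depot. Its cut has $x$-value at least $u(A_i)$, by monotonicity of $u$. Integrating over $\tau$ gives
\[s\,u(A_i)\le\sum_{vw\in E_0}x_{vw}\,|\phi_i(v)-\phi_i(w)|.\]
It remains to check that $\sum_i|\phi_i(v)-\phi_i(w)|\le c_{vw}$. The functions $\phi_i$ have disjoint supports. If $v$ and $w$ lie in the supports of $\phi_i$ and $\phi_j$ with $i\ne j$, the sum equals $2s-c(v,A_i)-c(w,A_j)\le c_{vw}$. Otherwise at most one term is nonzero, and the triangle inequality bounds it.
\end{proof}

\begin{proposition}\label{prop:cube}
Every vertex-consistent instance satisfies $\OPT\le104\,n^{1/3}\LP_1$.
\end{proposition}
\begin{proof}
Set $L=\LP_1$, $q=n^{1/3}$, $D=L/q$ and $r=L/q^2$, so that $nr=q^2D=qL$. By Fact~\ref{fact:basic},
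\begin{equation}\label{eq:radial}
\int_0^\infty u(W_\rho)\,d\rho\le L.
\end{equation}
In particular, $u(W_D)\le q$. By Fact~\ref{fact:basic}(c), each admissible set has a route of cost at most $2L$. We can thus serve $W_D$ at cost at most $2qL$.

For each $R\in\{D/2,D/4,\dots\}$ with $R\ge r$, define the \emph{ring} $U_R=W_R\setminus W_{2R}$. Customers outside $W_D$ and the rings are within distance $2r$ of the depot. Serving them individually costs at most $4qL$.

In the union of the rings, choose a maximal set $Y$ of customers with pairwise distances at least $r$. Lemma~\ref{lem:moats} with $s=r/2$ gives $|Y|\le2q^2$. Assign each customer in the rings to a point of $Y$ within distance $r$. A \emph{cell} is the set of all customers in one ring assigned to one point, if this set is nonempty. Cells have diameter at most $2r$. The customers assigned to one point have depot distances that exceed $r$ and differ by at most $2r$, so they meet at most three rings. Thus there are at most $6q^2$ cells.

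Call a cell $Z\subseteq U_R$ \emph{heavy} if $u(Z)>D/R$. Any other cell can be served at cost at most $4R\,u(Z)+2r|Z|\le4D+2r|Z|$. These cells together cost at most $26qL$.

Now fix a ring $U_R$. Choose a maximal collection $Z_1,\dots,Z_m$ of its heavy cells with pairwise distances at least $2r$. Lemma~\ref{lem:moats} gives $rmD/R\le L$, that is,
\begin{equation}\label{eq:few}
rm\le qR.
\end{equation}
Pick a center $z_j\in Z_j$ for each $j$. By maximality, every customer in a heavy cell of $U_R$ is within distance $6r$ of a center. Assign it to such a center, with each center assigned to itself. Join two centers if their distance is at most $14r$. For the $i$th component of this graph, let $m_i$ be its number of centers and $A_i$ the set of customers assigned to them. The sets $A_i$ have pairwise distances at least $2r$, so Lemma~\ref{lem:moats} gives $\sum_iu(A_i)\le q^2$.

Partition $A_i$ into $u(A_i)$ admissible sets. Each such set $X$ can be connected to the depot through the centers at cost at most $2R+14rm_i+6r|X|$. Double and shortcut these connections. By $u(A_i)\le u(W_R)$ and~\eqref{eq:few}, the heavy cells of $U_R$ are served at cost at most
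\[4Rq^2+28qR\,u(W_R)+12r|U_R|.\]
We have $\sum_RR\le D$. Also $R\,u(W_R)\le2\int_{R/2}^Ru(W_\rho)\,d\rho$, so $\sum_RR\,u(W_R)\le2L$ by~\eqref{eq:radial}. All heavy cells therefore cost at most $(4+56+12)qL=72qL$. The total is at most $(2+4+26+72)qL=104qL$.
\end{proof}

\section{Robust capacity constraints and matching lower bounds}
\label{sec:lower}

We now show that the exponent in Proposition~\ref{prop:upper} is optimal for every $t$. The construction extends Example~\ref{ex:grid} to $t+1$ levels of clusters. A route can be efficient at any $t$ of the levels, but not at all of them. A family of depth $t$ will leave each customer a level at which it can be served inefficiently.

\subsection{The instance and the fractional solution}

Fix $t\ge1$, and set
\[\varepsilon=\frac1{32t},\qquad N=\big(1+32t^2(t+1)\big)^t,\qquad K=\frac{4N}{\varepsilon}.\]
Let $q\ge32K$ be an integer. The customers are the $n=q^{2t+1}$ vectors
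\[v=(b_0,a_1,b_1,\dots,a_t,b_t)\in[q]^{2t+1}.\]
A \emph{cluster of height} $h\in\{0,\dots,t\}$ is obtained by fixing all coordinates with index greater than $h$. Such a cluster $C$ has $q^{2h+1}$ customers, and we give it length $\ell_C=q^h$. Write $C_h(v)$ for the cluster of height $h$ containing $v$, so that $C_t(v)=V$. With sums ranging over clusters, define the metric, the uncertainty set and the capacity by
\[c_e=\sum_{C:\,e\in\delta(C)}\ell_C,\qquad
\mc U=\Big\{d\in\R^V_+:\sum_C\ell_C\max_{v\in C}d_v\le1\Big\},\qquad Q=3.\]
All singletons are admissible. With one extra variable per cluster, $\mc U$ is described by $O(tn)$ linear inequalities.

\begin{claim}\label{claim:cost}
If $X\subseteq V$ is nonempty and admissible, every connected subgraph containing $X\cup\{0\}$ costs at least $|X|/3$. Hence $\OPT\ge n/3$ in both models.
\end{claim}
\begin{proof}
Let $\omega$ be the total length of the clusters meeting $X$. The subgraph crosses the cut of each of these clusters, so it costs at least $\omega$. The vector equal to $1/\omega$ on $X$ and zero elsewhere belongs to $\mc U$. Thus $|X|/\omega\le3$.
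\end{proof}

Set $p_h=K/q^h$ for $h\in[t+1]$ and $p_0=1-\sum_{h=1}^{t+1}p_h>0$. Each customer $v$ chooses a \emph{level} $h$ with probability $p_h$. If $h\le t$, then $\pi(v)$ is uniform in $C_h(v)\setminus\{v\}$. If $h=t+1$, then $\pi(v)=0$. Let $x$ be the vector given by Fact~\ref{fact:successor}. A cluster $C$ of height $h$ has $x(\delta(C))\le2|C|\sum_{i>h}p_i\le4Kq^h$, so
\begin{equation}\label{eq:lpcost}
c^\T x\le\sum_{h=0}^t\frac n{q^{2h+1}}\cdot q^h\cdot4Kq^h=\frac{4K(t+1)\,n}q.
\end{equation}

\subsection{Feasibility at depth $t$}

We work in the routing model. Fix any family $\mc S$ of depth at most $t$. We construct a random forest $F\in\mc F$ with $\E[\kappa_F(S)]\le\kappa_x(S)$ for all $S\in\mc S$. This implies~\eqref{eq:depth} for every $\lambda\ge0$.

A set $S\in\mc S$ is \emph{dense} in a cluster $C$ if $|S\cap C|\ge\varepsilon|C|$. For each maximal cluster $C$ in which $S$ is dense, call $S\cap C$ a \emph{piece} of $S$. Its \emph{height} is the height of $C$. We regard pieces of different members of $\mc S$ as distinct. Let $S^\bullet$ be the union of the pieces of $S$, and let $S^\circ=S\setminus S^\bullet$. Note that $S\cap C\subseteq S^\bullet$ whenever $S$ is dense in $C$. With $\mu(S):=\sum_{v\in S^\bullet}\Pr[\pi(v)\notin S]$, Fact~\ref{fact:successor} gives
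\begin{equation}\label{eq:split}
\kappa_x(S)=\mu(S)+\sum_{v\in S^\circ}\Pr[\pi(v)\notin S].
\end{equation}
We first build a forest that uses only half of the first term. We then spend the other half on random changes that account for the second term.

\begin{claim}\label{claim:mu}
For each $S\in\mc S$, we have $\kappa_x(S^\bullet)\le2\mu(S)$. If the pieces of $S$ have heights $h_1,\dots,h_m$, then $\mu(S)\ge2N\sum_jq^{h_j}$.
\end{claim}
\begin{proof}
Suppose that $v\in S^\bullet$ chooses level $h$. If $h=t+1$ or $S$ is not dense in $C_h(v)$, then $\pi(v)\notin S$ with conditional probability at least $1-\varepsilon\ge1/2$. Otherwise, the events $\pi(v)\notin S$ and $\pi(v)\notin S^\bullet$ coincide. This proves the first statement. By maximality, the former alternative applies when a customer in a piece of height $h$ chooses level $h+1$. The piece therefore contributes at least $\varepsilon q^{2h+1}p_{h+1}/2=2Nq^h$ to $\mu(S)$.
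\end{proof}

\begin{lemma}\label{lem:base}
There is a spanning forest $F_0$ of paths such that $\kappa_{F_0}(S^\bullet)\le\mu(S)/2$ for all $S\in\mc S$, and the vertex set $X$ of each path has the following properties.
\begin{enumerate}[(a)]
\item For some $h\in\{0,\dots,t\}$, every cluster $C$ of height $h$ satisfies $|X\cap C|\le q^h$.
\item Every cluster $C$ of positive height satisfies $|X\cap C|\le|C|/q$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $t/\varepsilon=32t^2$ members of $\mc S$ are dense in any one cluster. For each cluster of height $i$, give the pieces arising from it distinct labels $(i,j)$ with $j\in[32t^2]$. The \emph{signature} of a customer is the set of labels of the pieces containing it. A signature has at most $t$ elements, so there are at most $N$ signatures. For each signature $\sigma$, choose a height $h(\sigma)\in\{0,\dots,t\}$ that occurs in none of its labels.

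For $h\in\{0,\dots,t\}$, define the coloring
\[\chi_h(v):=\big(b_h,\ (a_i)_{i\in[t]\setminus\{h+1\}}\big).\]
On a cluster of height $i\ne h$, exactly $i$ of these coordinates vary. They are $a_1,\dots,a_i$ if $i<h$, and the same list with $b_h$ in place of $a_{h+1}$ if $i>h$. Thus $\chi_h$ takes $q^i$ values on that cluster.

Put two customers in the same \emph{class} if they have the same signature $\sigma$ and the same value of $\chi_{h(\sigma)}$. Order $V$ so that all clusters are intervals. Let $F_0$ have one path for each class, following this order.

Consider a class, and let $h=h(\sigma)$ for its signature $\sigma$. Within a cluster of height $h$, only $b_0,\dots,b_{h-1}$ can vary on the class, which proves (a). At least one of $b_0$ and $a_1$ is constant on the class, which proves (b).

Finally, consider a piece $S\cap C$ with label $(i,j)$. It consists exactly of the customers in $C$ whose signature contains $(i,j)$. If a class $X$ meets the piece, then $X\cap S\cap C=X\cap C$, which is a subpath. Moreover, the signature $\sigma$ of $X$ has $h(\sigma)\ne i$. Hence at most $Nq^i$ classes meet the piece, and $\kappa_{F_0}(S\cap C)\le Nq^i$. Summing over the pieces of $S$ and applying Claim~\ref{claim:mu} completes the proof.
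\end{proof}

Call an edge of $G$ \emph{special} if, for some $S\in\mc S$, it has both ends in $S$ and at least one end in $S^\circ$. Let $y$ agree with $x$ on special edges and be zero elsewhere. These edges carry a small part of every cut.

\begin{claim}\label{claim:special}
We have $y(\delta(v))\le1/16$ for all $v\in V$, and $y(\delta(A))\le x(\delta(A))/16$ for all $A\subseteq V$.
\end{claim}
\begin{proof}
If $vw\in E(C)$ is special, then $v$ and $w$ lie in a common member of $\mc S$ that is not dense in the cluster $C$. Thus each $v\in C$ meets at most $t\varepsilon(|C|-1)=(|C|-1)/32$ special edges of $E(C)$.

The vector $x|_E$ is a sum of nonnegative vectors, one for each cluster $C$, that are constant on $E(C)$ and zero elsewhere. Therefore $y(\delta(v))\le x(\delta(v))/32=1/16$. For the second bound, let $s=\min\{|C\cap A|,|C\setminus A|\}$. The set $\delta(A)\cap E(C)$ has at least $s|C|/2$ edges, of which at most $s|C|/32$ are special. Now sum over the clusters.
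\end{proof}

\begin{lemma}\label{lem:random}
There is a random $F\in\mc F$ such that $\E[\kappa_F(S)]\le\kappa_x(S)$ for all $S\in\mc S$.
\end{lemma}
\begin{proof}
Orient the paths of $F_0$. Independently, each customer $v$ makes at most one \emph{request}, choosing the \emph{host} $w$ with probability $y_{vw}$. This is well defined by Claim~\ref{claim:special}. The request of $v$ for $w$ is accepted unless
\begin{enumerate}[(i)]
\item $w$ makes a request;
\item another customer requests $w$; or
\item $w\notin C_0(v)$, and another customer of $C_0(v)$ requests a host outside $C_0(v)$ on the same path of $F_0$ as $w$.
\end{enumerate}
For each accepted request, remove $v$ from its path by shortcutting and insert it immediately after $w$. By (i) and (ii), the host does not move and receives only one guest. Let $F$ be the resulting forest.

\smallskip\noindent\textbf{Feasibility:} Consider a path of $F$, and let $h$ be the height given by Lemma~\ref{lem:base}(a) for the corresponding path of $F_0$. Let $X_1$ consist of its remaining original customers and the guests that share a cluster of height $0$ with their host. Then $X_1$ has at most $2q^h$ customers in each cluster of height $h$. By (iii), the set $X_2$ of other guests has at most one customer in each cluster of height $0$. The definition of $\mc U$ gives $d(X_1)\le2$ and $d(X_2)\le1$ for all $d\in\mc U$. Thus $F\in\mc F$.

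\smallskip\noindent\textbf{Customers in $S^\circ$:} Condition on $v$ requesting $w$. Events (i)--(iii) depend only on the choices of other customers. By Claim~\ref{claim:special}, (i) and (ii) each have probability at most $1/16$. By Lemma~\ref{lem:base}(b), a given customer of $C_0(v)$ makes a request as in (iii) with probability at most
\[2\sum_{h=1}^tp_h\,\frac{|C_h(v)|/q}{|C_h(v)|-1}\le2\cdot\frac{2K}q\cdot\frac2q=\frac{8K}{q^2}.\]
Since $|C_0(v)|=q$, event (iii) has probability at most $8K/q\le1/4$. The request is therefore accepted with probability at least $1/2$.

If $v\in S^\circ$, every edge from $v$ to $S$ is special. Hence $v$ has an immediate predecessor in $S$ with probability at least
\begin{equation}\label{eq:sparse}
\tfrac12\sum_{w\in S\setminus\{v\}}x_{vw}=\Pr[\pi(v)\in S].
\end{equation}

\smallskip\noindent\textbf{Customers in $S^\bullet$:} Count the maximal subpaths inside $S^\bullet$. Removing a customer never increases this count. Inserting $v$ after $w$ increases it by at most one, and only if $vw\in\delta(S^\bullet)$. Either end of an edge may make a request. By Claims~\ref{claim:special} and~\ref{claim:mu}, the expected increase is at most
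\[2y(\delta(S^\bullet))\le\tfrac18x(\delta(S^\bullet))=\tfrac14\kappa_x(S^\bullet)\le\tfrac12\mu(S).\]
With Lemma~\ref{lem:base}, this gives $\E[\kappa_F(S^\bullet)]\le\mu(S)$.

\smallskip
The value $\kappa_F(S)$ counts the customers of $S$ with no immediate predecessor in $S$. At most $\kappa_F(S^\bullet)$ of them lie in $S^\bullet$. By~\eqref{eq:sparse} and~\eqref{eq:split},
\[\E[\kappa_F(S)]\le\mu(S)+\sum_{v\in S^\circ}\Pr[\pi(v)\notin S]=\kappa_x(S).\qedhere\]
\end{proof}

\subsection{The gap at every depth}

We can now state our second main result.

\begin{theorem}\label{thm:vc}
In both models, $\gvc_1(n)=\Theta(n^{1/3})$. Moreover, for all $t\ge1$ and $n\ge2$,
\[(t+1)^{-O(t)}\,n^{1/(2t+1)}\ \le\ \gvc_t(n)\ \le\ O\big(t\,n^{1/(2t+1)}\log n\big),\]
with absolute implied constants. The lower bound holds for the robust CVRP and the RCMST on tree metrics.
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:upper} and~\ref{prop:cube}. Since $\mc S$ was arbitrary, Lemma~\ref{lem:random} shows that $x$ is feasible for the depth-$t$ routing relaxation. Claim~\ref{claim:cost}, inequality~\eqref{eq:lpcost} and Fact~\ref{fact:basic} give
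\[\frac{\OPT}{\LP_t}\ge\frac q{12K(t+1)}\]
in both models. Given $n$, take $q=\lfloor n^{1/(2t+1)}\rfloor$ if this is at least $32K$, and otherwise use $\gvc_t(n)\ge1$. In either case, $\gvc_t(n)\ge n^{1/(2t+1)}/(32K(t+1))$. Finally, $K=(t+1)^{O(t)}$.
\end{proof}

In particular, a polylogarithmic worst-case gap requires depth $\Omega(\sqrt{\log n/\log\log n})$.

The construction also compares these cutting planes with column generation. Let $\mathrm{SP}$ be the \emph{set partitioning bound}: the least cost of a nonnegative combination of feasible routes that covers each customer exactly once.

\begin{corollary}
Every vertex-consistent routing instance satisfies $\LP_t\le\OPT\le(1+\ln n)\,\mathrm{SP}$ for all $t$. For each fixed $t$, there are arbitrarily large robust CVRP instances with $\mathrm{SP}\ge\Omega(n^{1/(2t+1)})\,\LP_t$.
\end{corollary}
\begin{proof}
The weighted set cover relaxation on $n$ elements has integrality gap at most $1+\ln n$~\cite{chvatal}. Shortcutting turns a cover by routes into a solution, which proves the first statement. In the instance above, Claim~\ref{claim:cost} shows that each route costs at least $1/3$ per customer. Thus $\mathrm{SP}\ge n/3$, and~\eqref{eq:lpcost} gives the second statement.
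\end{proof}

\section{Concluding remarks}

The strongest GSEC relaxation has worst-case gap $\Theta(\sqrt{n\log n})$ on representable families and $\Theta(n^{1/3})$ on vertex-consistent ones. So although permutation invariance is not needed for a correct formulation, it changes the exponent of the gap. On vertex-consistent families, inequalities of fixed depth $t$ reduce this exponent to exactly $1/(2t+1)$.

Our upper bounds concern the value of the relaxations and do not by themselves give polynomial-time algorithms. They also use a free fleet size. The routing lower bounds survive adding the equation $x(\delta(0))=2k$ to the relaxations. Our two fractional solutions satisfy it with $k=100$ and $k=Kq^t$, respectively. Solutions with exactly $k$ routes are obtained by splitting the Hamiltonian path in Lemma~\ref{lem:expander} or the $q^t$ color classes of $\chi_0$.

For $t\ge2$, we do not know whether the logarithm in Theorem~\ref{thm:vc} is needed, or whether the exponent $1/(t+1)$ in Theorem~\ref{thm:general} is tight. It would also be useful to characterize the uncertainty sets for which the GSEC relaxation has a constant gap.

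\end{document}
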